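# A Two-Term Formula for the Mean Optimal Cost of Random Multidimensional Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grundel, Oliveira and Pardalos studied the random Multidimensional Assignment Problem (MAP) with $d$ dimensions of size $n$. They found that with exponential or uniform costs its mean optimal cost tends to zero as $n$ or $d$ grows. For independent exponential costs of mean 1, we prove that this mean equals
$$\Gamma\Big(1+\frac1n\Big)(n!)^{-(d-2)/n}+\Big(\frac{n}{4n-2}+o(1)\Big)n^{2-d}$$
as $d\to\infty$, uniformly over all $n\ge2$. For every $n\ge2$ and $d\ge3$, the first term alone is correct to within an absolute constant times $n^{2-d}$. Both results hold for uniform costs when $n\ge3$. For $d\to\infty$ and $n\le e^{\alpha d}$ with $\alpha<2$, we also find the limit law of the optimum. It changes from an extreme value law to a normal law when $n$ has order $e^d$. For normal costs we obtain a three-term expansion of the mean when $d/\ln^2n\to\infty$.

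**Keywords:** Multidimensional Assignment, Combinatorial Optimization, Asymptotic Results, Planted Models.

## 1 Introduction

In the axial multidimensional assignment problem (MAP), $d$ sets of $n$ elements must be split into $n$ tuples, each with one element from every set, at minimum total cost. We call a tuple $e\in\{1,\dots,n\}^d$ a *cell* and denote its cost by $c_e$. The problem is

$$
\begin{aligned}
\min\quad&\sum_e c_ex_e\\
\text{s.t.}\quad&\sum_{e:\,e_k=i}x_e=1\qquad\text{for all }k=1,\dots,d\text{ and }i=1,\dots,n,\\
&x_e\in\{0,1\}\qquad\text{for all }e.
\end{aligned}
$$

We identify a feasible solution with its set $M$ of $n$ cells and write $c(M)$ for its cost. There are $N=(n!)^{d-1}$ solutions. The optimal cost is denoted by $z$, and its mean for independent, identically distributed costs by $\bar z^*$. Throughout, $n\ge2$ and $d\ge3$. Exponential costs have mean 1 and uniform costs lie in $[0,1]$. Other parameters follow by an affine change of the costs.

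### 1.1 Applications

Pierskalla [2] introduced the MAP as a model for allocating several kinds of resources at once. It is also used in data association, where $n$ counts targets and $d$ counts sensors or scans [3]. Either parameter can be the larger one, so it is useful to have estimates that assume no relation between them.

### 1.2 Objectives

For $d=2$ and exponential costs, the mean optimal cost is exactly $\sum_{i\le n}i^{-2}$ [4, 5]. For $d\ge3$, our starting point is the main result of Grundel, Oliveira and Pardalos.

**Theorem 1.1 ([1])** *As $n\to\infty$ or $d\to\infty$, $\bar z^*\to0$ for exponential or uniform costs, and $\bar z^*\to-\infty$ for standard normal costs.*

Krokhmal, Grundel and Pardalos [6] extended these limits to a broad class of distributions and gave asymptotic bounds. For fixed $d$ and exponential costs, Frieze and Sorkin [7] found $\bar z^*$ up to a factor $O(\ln n)$. Frankston, Kahn, Narayanan and Park removed this factor. Their Theorem 1.7 and Corollary 1.8 give the strongest earlier upper bound that we know of.

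**Theorem 1.2 ([8])** *For exponential or uniform costs, $\bar z^*$ is at most an absolute constant times $(n!)^{-(d-2)/n}$. For fixed $d$, $\bar z^*=\Theta(n^{2-d})$.*

Martin, Mézard and Rivoire [9] used the non-rigorous cavity method to predict $\lim_n n^{d-2}\bar z^*$ for fixed $d$. They also noted the first moment lower bound $e^{d-2}$.

Our main theorem treats the two limits in Theorem 1.1 together. It replaces the unspecified factor in Theorem 1.2 by an explicit main term, and it identifies the next term as $d\to\infty$.

**Theorem 1.3** *For exponential costs, define $\kappa_{n,d}$ by*
$$\bar z^*=\Gamma(1+1/n)\,(n!)^{-(d-2)/n}+\kappa_{n,d}\,n^{2-d}.\tag{1}$$

*(a) There is an absolute constant $K$ such that $0\le\kappa_{n,d}\le K$ for all $n\ge2$ and $d\ge3$.*

*(b) As $d\to\infty$, $\ \sup_{n\ge2}\big|\kappa_{n,d}-\frac n{4n-2}\big|\to0$.*

*For uniform costs, $|\kappa_{n,d}|\le K$, and (b) holds with the supremum over $n\ge3$.*

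The second term in (1) is smaller than the first by a factor exponential in $d$. By (b), the order of the error in (a) is best possible. Also by (b), the upper and lower limits of $n^{d-2}\bar z^*$ as $n\to\infty$ both equal $e^{d-2}+\frac14+o(1)$ as $d\to\infty$.

To describe the fluctuations, put
$$\ell=(n!)^{-(d-2)/n},\qquad\theta=\ell n^{d-2},\qquad\sigma^2=\frac{n^2}{(2n-1)\theta},\qquad\xi=n\ln(z/\ell).$$
Let $W$ be exponential with mean 1, and let $G$ be an independent standard normal variable, with distribution function $\Phi$.

**Theorem 1.4** *Let the costs be exponential or uniform, and fix $\alpha<2$. If $d\to\infty$ and $2\le n\le e^{\alpha d}$, then*
$$\sup_x\big|P(\xi\le x)-P(\ln W+\sigma G+\sigma^2/2\le x)\big|\to0.$$

Thus $z/\ell$ has a Weibull limit for fixed $n$. The fluctuations are of Gumbel type for $1\ll n\ll e^d$, and normal for $e^d\ll n\le e^{\alpha d}$. Both components appear when $n$ has order $e^d$.

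The main difficulty is the upper bound in Theorem 1.3 for large $n$. There the second moment method only produces a good solution with exponentially small probability. Instead, we plant a cheap solution and thin out the other cheap cells to hide it. We then expose the costs from largest to smallest, and a change of time turns the planted instance into an exactly uniform one. Relative entropy controls how much the planted solution gains in cost.

Several ingredients have precedents. Mossel, Niles-Weed, Sun and Zadik [10] used planting to prove the spread lemma behind [8]. Janson [11] showed that fluctuations in the number of edges make subgraph counts log-normal, and our thinning cancels the same effect. The order of exposure is that of the deletion process of Johansson, Kahn and Vu [12]. The time change is due to Meyer [13]. Couplings controlled by entropy go back to Marton [14], and [15] has a related construction for Poisson processes.

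Section 2 proves Theorems 1.3 and 1.4. Section 3 treats normal costs, and Section 4 lists what remains to be done.

## 2 Optimal Costs of Random MAPs with Exponential or Uniform Coefficients

Unless stated otherwise, $P$ and $E$ refer to uniform costs. The letter $C$ denotes absolute constants, and $o(1)$ refers to $d\to\infty$. Let $p=n^{1-d}$, so that $\ell=np\,\theta$. Standard bounds on $n!$ give
$$(4/3)^{d-2}\le\theta\le e^{d-2},\qquad\frac n{2\theta}\le\sigma^2\le\frac n\theta,\qquad\ell\theta=\Big(\frac n{(n!)^{2/n}}\Big)^{d-2}\le1.$$
Moreover, $\ell\theta=o(1)$ uniformly in $n\ge3$. Theorem 1.3(b) is the assertion that
$$\bar z^*=\Gamma(1+1/n)\,\ell+\big(\tfrac12+o(1)\big)\frac{\ell\sigma^2}{n}.\tag{2}$$

Let $X_t$ be the number of solutions of cost at most $t$, and put
$$\mu_t=(t/\ell)^n,\qquad\sigma_t^2=\frac{\sigma^2\ell}t=\frac{n^3p}{(2n-1)t}.$$
For $t\le1$ we have $EX_t=Nt^n/n!=\mu_t$. In particular, $P(\xi\le x)\le e^x$.

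We use two correlation inequalities for decreasing events $D_i$ in a product probability space [16]:
$$\prod_i(1-P(D_i))\le P(\text{no }D_i\text{ occurs})\le\exp\Big(-\sum_iP(D_i)+\frac\Delta2\Big).$$
Here $\Delta$ is the sum of $P(D_i\cap D_j)$ over ordered pairs $i\ne j$ of dependent events. The first is Harris's inequality. The second is Janson's inequality, in the form proved by Riordan and Warnke.

The first proposition compares the two cost distributions.

**Proposition 2.1** *The optimal costs $z_u$ and $z_x$ for uniform and exponential costs can be coupled so that $1-e^{-z_x}\le z_u\le z_x$. For all $t>0$, $P(z_x>t)\ge e^{-\mu_t}$. If $Ez_u\le1/4$, then $Ez_x^2\le C(Ez_u)^2$ and $0\le Ez_x-Ez_u\le C(Ez_u)^2$.*

**Proof:** The map $c\mapsto1-e^{-c}$ sends exponential costs to uniform ones. It is increasing, subadditive and at most $c$, which gives the coupling.

A sum of $n$ exponential variables has hazard rate at most $t^{n-1}/(n-1)!$. It therefore exceeds $t$ with probability at least $e^{-t^n/n!}$, and Harris's inequality gives the second claim.

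If $Ez_u\le1/4$, then Markov's inequality and the coupling give $P(z_x>4Ez_u)\le1/2$. The cellwise minimum of $k$ independent exponential instances, multiplied by $k$, is again such an instance. Hence $P(z_x>ky)\le P(z_x>y)^k$, and so $Ez_x^2\le C(Ez_u)^2$. Finally, $z_x-z_u\le z_x^2/2$. □

We next count pairs. Let $\mu_t^2T_j$ be the expected number of ordered pairs of solutions of cost at most $t$ that share exactly $j$ cells. Then $T_{n-1}=0$ and $T_n=1/\mu_t$. Write $(n)_j=n!/(n-j)!$ and
$$a_j(v)=\frac{v^j}{j!}\,\theta^{j(j-1)/(n-1)}.$$

**Proposition 2.2** *Let $0\le j\le n$ and $k=n-j$. Then*
$$\Big(\frac{n^j}{(n)_j}\Big)^{d-2}\le\theta^{j(j-1)/(n-1)},\qquad\Big(\frac{k!}{(n!)^{k/n}}\Big)^{d-2}\le\theta^{-jk/(n-1)}.\tag{3}$$
*For $t\le1$ and $j<n$,*
$$T_j\le a_j(\sigma_t^2),\qquad\mu_tT_j\le\big(4(t/\ell)\,\theta^{-j/(n-1)}\big)^k.\tag{4}$$

**Proof:** Since $-\ln(1-i/n)/i$ increases with $i$, the ratio $\ln(n^j/(n)_j)/\binom j2$ increases with $j\ge2$. Comparison with $j=n$ gives the first inequality in (3). The second is a rearrangement of the first.

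At most $\binom nj(k!)^{d-1}$ solutions share exactly $j$ cells with a given one. Integrating over the shared costs, two such solutions both cost at most $t$ with probability
$$V_j=\binom{2k}k\frac{t^{n+k}}{(n+k)!}.$$
We have $tV_{j+1}/V_j=k(n+k)/(4k-2)$. This is convex in $k$, and it is at most $n^2/(2n-1)$ at both $k=2$ and $k=n$. Hence $V_j\le V_0(\sigma_t^2n^{d-2})^j$ for $j<n$, and
$$T_j\le\binom nj(n)_j^{1-d}\frac{V_j}{V_0}\le\frac{\sigma_t^{2j}}{j!}\Big(\frac{n^j}{(n)_j}\Big)^{d-2}.$$
Also $\mu_tT_j\le\binom nk(k!)^{d-1}V_j\,n!/t^n\le(4t)^k(k!)^{d-2}$. Now (4) follows from (3). □

We call $t$ *admissible* if $d$ exceeds a large absolute constant, $n\ge\theta^{3/4}$, and $0\le\ln\mu_t\le J$. Here and below,
$$J=n/\sqrt\theta,\qquad\varepsilon=dn/\theta^2.$$
For admissible $t$ we have $J\ge\theta^{1/4}$, $p\le\theta^{-2}$ and $\ell\le t\le(1+o(1))\ell$.

**Proposition 2.3** *Let $d$ be large, $n\ge\theta^{3/4}$ and $0\le v\le2n/\theta$. Then*
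$$\sum_{j\le J}a_j(v)\le e^{v+Cdv^2/n},\qquad a_j(v)\le(ev\theta/n)^j\quad(J<j\le n).\tag{5}$$
*Uniformly over admissible $t$,*
$$\mu_t\sum_{J<j<n}T_j=o(1).\tag{6}$$

**Proof:** Put $\lambda=4\ln\theta/(n-1)$. For $j\le J$,
$$\theta^{j(j-1)/(n-1)}=\prod_{i<j}e^{\lambda i/2}\le\prod_{i<j}(1+\lambda i).$$
By the binomial series, the sum in (5) is at most $(1-\lambda v)^{-1/\lambda}\le e^{v+\lambda v^2}$.

For $j=yn$ we have $a_j(v)\le(ev\theta^y/(ny))^j$. By convexity, $\theta^y/y\le\theta$ on $[\theta^{-1/2},1]$, which proves the rest of (5).

Similarly, $\theta^y/y\le2\sqrt\theta$ on $[\theta^{-1/2},1/2]$. Thus $\mu_tT_j\le(2e^2\theta^{-1/2})^j$ for $J<j\le n/2$. For $n/2<j<n$, (4) gives $\mu_tT_j\le(8\theta^{-1/2})^{n-j}$. Summing proves (6). □

We now describe the coupling. Let $\tilde P$ be any law of a pair $(M,c)$ in which $M$ is a solution, $c(M)\le t$, and $c$ has a bounded density $L$ on the unit cube.

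Let a level $s$ decrease from 1 to 0. A cell is *hidden* while $c_e\le s$, and its cost is exposed afterwards. Let $\mathcal F_s$ be generated by the variables $\max(c_e,s)$, and put
$$L_s=E[L\mid\mathcal F_s],\qquad H(s)=\tilde E\ln L_s,\qquad x_e(s)=\tilde P(e\in M\mid\mathcal F_s).$$
Under $P$, a hidden cell is exposed at rate $1/s$. Under $\tilde P$, given $\mathcal F_s$, it is exposed at some rate $r_e(s)/s$. This rate exists because $c$ has a density. Define
$$\delta_e(s)=(1-r_e(s))_+\,\mathbf 1\{c_e\le s\}.$$

**Proposition 2.4** *With this notation,*
$$E(z-t)_+\le\int_0^1\tilde E\sum_ex_e(s)\delta_e(s)\,ds,\tag{7}$$
*and for $0\le s\le1$,*
$$\int_s^1\tilde E\sum_e\delta_e(u)^2\,\frac{du}u\le2H(s).\tag{8}$$

**Proof:** Let $I_e(s)=\int_{\max(s,c_e)}^1r_e(u)\,du/u$. This is the compensator of the exposure of $e$. No two cells are exposed at the same level. Therefore, for any numbers $\lambda_e\ge0$, the stochastic exponential
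$$\prod_e(1+\lambda_e)^{\mathbf 1\{c_e\ge s\}}\exp(-\lambda_eI_e(s))$$
is a bounded $\tilde P$-martingale as $s$ decreases. Letting $s\to0$ gives
$$\tilde E\exp\Big(-\sum_e\lambda_eI_e(0)\Big)=\prod_e(1+\lambda_e)^{-1}.$$
So the variables $U_e=\exp(-I_e(0))$ are independent and uniform, as in [13].

For $s\ge c_e$, put $\varphi(s)=c_e\exp\big(\int_{c_e}^s\delta_e(u)\,du/u\big)$. Since $\delta_e\le1$, we have $\varphi(s)\le s$, and hence $\varphi'\le\delta_e$. It follows that
$$U_e=c_e\exp\Big(\int_{c_e}^1(1-r_e(u))\frac{du}u\Big)\le\varphi(1)\le c_e+\int_0^1\delta_e(s)\,ds.$$
The optimum of the uniform instance $U$ is thus at most $t+\sum_{e\in M}\int_0^1\delta_e(s)\,ds$. Taking expectations, and conditioning on $\mathcal F_s$ inside the integral, gives (7).

The likelihood formula for counting processes [17, Chapter VI] reads
$$\ln L_s=\sum_{e:\,c_e>s}\ln r_e(c_e)-\int_s^1\sum_{e:\,c_e\le u}(r_e(u)-1)\frac{du}u.$$
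Consequently,
$$H(s)=\tilde E\int_s^1\sum_{e:\,c_e\le u}(r_e\ln r_e-r_e+1)\frac{du}u.$$
Now (8) follows from $r\ln r-r+1\ge(1-r)_+^2/2$. □

Before choosing $\tilde P$, we record a fact about simplices. Let $f_k(u)=(k/t)(1-u/t)^{k-1}$ on $[0,t]$, and zero elsewhere. Suppose that $(u_1,\dots,u_k)$ is uniform on $\{u_i\ge0,\ \sum u_i\le t'\}$, where $t'\le t$. For $m\le k$ and $y_i\ge0$,
$$P(u_1>y_1,\dots,u_m>y_m)=\Big(1-\sum_iy_i/t'\Big)_+^k\le\prod_i(1-y_i/t)_+^k.$$
Hence every nonnegative nondecreasing function $h$ satisfies
$$E\prod_{i\le m}h(u_i)\le\Big(\int hf_k\Big)^m.\tag{9}$$
We also have $\int f_nf_k=nk/((n+k-1)t)$, and in particular $np\int f_n^2=\sigma_t^2$.

**Definition 2.5** *Let $t$ be admissible and $b=8dt/n$. Let $f$ be the density $f_n$ conditioned on $[0,b]$, and put*
$$g=\frac{1-pf}{1-p}\ \text{ on }[0,1],\qquad\Sigma=\Big\{u\in[0,b]^n:\sum_iu_i\le t\Big\}.$$
*Under the planted law $\tilde P$, the solution $M$ is uniformly random and its cost vector is uniform on $\Sigma$. All other costs are drawn independently with density $g$.*

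Write the volume of $\Sigma$ as $\rho t^n/n!$. The density of the costs is then $L=\sum_{M'}y_{M'}$, where
$$y_{M'}=\frac{\mathbf 1\{c|_{M'}\in\Sigma\}}{\rho\mu_t}\prod_{e\notin M'}g(c_e).$$
Given the costs, $M=M'$ with probability $y_{M'}/L$. We split $L=F+YB$, where
$$Y=y_M,\qquad F=\sum_{|M'\cap M|\le J}y_{M'},\qquad B=\sum_{|M'\cap M|>J}\frac{y_{M'}}{y_M}.$$
Finally, let $\Xi=\prod_eg(c_e)$.

**Proposition 2.6** *For admissible $t$, the following hold with absolute constants.*

*(a) $\ln E\,\Xi^a=\frac12a(a-1)(\sigma_t^2+O(\varepsilon))$ for $|a|\le2$.*

*(b) $\ln\tilde EY^a=-a\ln\mu_t+\frac12a(a+1)\sigma_t^2+O(|a|\varepsilon)$ for $|a|\le1$.*

*(c) $\tilde EF\le e^{C_1\varepsilon}$ and $\tilde EB\le2e^{C_1\varepsilon}$.*

*(d) $P(z\le t)\le P(\ln\Xi<\ln\mu_t-\sigma_t^2+\omega)+e^{C\varepsilon-\omega}$ for every $\omega$.*

**Proof:** A uniform point of the simplex has coordinates $tW_i/(W_0+\dots+W_n)$, with independent exponential $W_i$. It lies in $\Sigma$ if $W_1,\dots,W_n\le4d$ and their sum is at least $n/2$. Thus $\rho\ge(1-e^{-4d})^n-e^{-n/6}$, and $\ln\rho=O(\varepsilon)$.

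The function $h=g-1$ satisfies $\int h=0$, $|h|\le C/\theta$ and $n^d\int h^2=\sigma_t^2+O(n/\theta^2)$. Taylor's formula gives
$$\int g^a=1+\tfrac12a(a-1)(1+O(1/\theta))\int h^2.$$
This proves (a). It also proves (b), since $\tilde EY^a=(\rho\mu_t)^{-a}(\int g^{1+a})^{n^d-n}$.

The function $g$ is nondecreasing, and $\int ff_k\ge\int f_nf_k$ because $f_k$ is nonincreasing. So (9) gives, for $k\le n$,
$$E\prod_{i\le k}g(u_i)\le(1-p)^{-k}\exp(-\sigma_t^2k^2/n^2).\tag{10}$$

Now $\tilde EF$ is the sum of $\int y_My_{M'}$ over pairs sharing $j\le J$ cells. In each integral, drop the restriction that costs be at most $b$. Given the shared costs, we can apply (10) with $k=n-j$ to each of $M\setminus M'$ and $M'\setminus M$. Together they contribute a factor of at most $\exp(-2\sigma_t^2+4j/\theta+O(\varepsilon))$. The cells outside $M\cup M'$ contribute at most $(\int g^2)^{n^d}=\exp(\sigma_t^2+O(\varepsilon))$. By (4) and (5),
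$$\tilde EF\le e^{-\sigma_t^2+O(\varepsilon)}\sum_{j\le J}a_j\big(\sigma_t^2e^{4/\theta}\big)\le e^{C_1\varepsilon}.$$

Likewise, $\tilde EB$ is the sum of $\int y_{M'}\mathbf 1\{c|_M\in\Sigma\}$ over pairs sharing more than $J$ cells. Since $g\le(1-p)^{-1}$,
$$\tilde EB\le\rho^{-1}(1-p)^{-n}\mu_t\sum_{j>J}T_j.$$
Together with (6) and $\mu_tT_n=1$, this proves (c).

Finally, (10) with $k=n$ gives $E[X_t\Xi]\le\mu_te^{-\sigma_t^2+C\varepsilon}$. Markov's inequality gives (d). □

The next proposition is the central estimate. It places no upper limit on $n$.

**Proposition 2.7** *There is an absolute constant $C_0$ with the following property. Let $d$ be large, $n\ge\theta^{3/4}$ and $0\le A\le8d$. Define $t_A$ by*
$$\ln\mu_{t_A}=\sigma^2/2+C_0\varepsilon+A(1+\sigma).$$
*Then*
$$\frac n\ell\,E(z-t_A)_+\le C(1+\sigma)^2e^{-A/2}+Cd^2\theta^{-1/4}\sigma^2.\tag{11}$$
*Moreover, the planted law with $t=t_{8d}$ satisfies $H(0)\le C\varepsilon$.*

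**Proof:** Each $t_A$ is admissible, because $\ln\mu_{t_A}=O(n/\theta+d^2)=o(J)$.

*Step 1: total entropy.* Take $t=t_A$, $a=1/(1+\sigma)$ and $\eta=\exp(-C_1\varepsilon-A(1+\sigma)/2)$. If $C_0$ is large enough, Proposition 2.6 gives
$$\tilde E(Y/\eta)^a\le e^{(1-A)/2},\qquad\eta\,\tilde EB\le2e^{-A/2}.\tag{12}$$
We have $L\le(F+\eta B)\max(1,Y/\eta)$, and $\ln\max(1,y)\le y^a/a$. By Jensen's inequality,
$$H(0)\le\ln(\tilde EF+\eta\tilde EB)+\frac1a\tilde E(Y/\eta)^a\le C\varepsilon+C(1+\sigma)e^{-A/2}.\tag{13}$$
Since $\tilde P(z\le t_A)=1$, we also have
$$P(z>t_A)\le-\ln P(z\le t_A)\le H(0).\tag{14}$$
In Steps 2 and 3 we take $A=8d$. Then (13) gives $H(0)\le C\varepsilon$.

*Step 2: levels below $b$.* Conditional expectation contracts second moments, so
$$\tilde E\sum_ex_e(s)^2\le\tilde E\sum_ex_e(0)^2=\tilde E\sum_{M'}|M\cap M'|\frac{y_{M'}}L\le J+n\,\tilde E\frac{YB}L.$$
Since $YB/L\le1$ and $\tilde E(1/L)\le1$, (12) gives
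$$\tilde E\frac{YB}L\le\tilde P(Y>\eta)+\tilde E\sqrt{\eta B/L}\le\tilde P(Y>\eta)+\sqrt{\eta\tilde EB}\le Ce^{-2d}.$$
Thus $\tilde E\sum_ex_e(s)^2\le2J$. By Cauchy–Schwarz, (8) and $b\le16d\theta p$,
$$\int_0^b\tilde E\sum_ex_e\delta_e\,ds\le b\sqrt{2JH(0)}\le Cd^{3/2}\theta^{-1/4}np.\tag{15}$$

*Step 3: levels above $b$.* Let $s\ge b$, so that $s\ge8d\theta p$. All cells of $M$ are hidden. Given $M$, each other cell is hidden independently with probability $(s-p)/(1-p)$, and exposed costs are uniform on $(s,1]$. In particular, $\tilde P(c_e\le s)=s$.

A hidden cell outside $M$ is exposed at rate $1/(s-p)$. Therefore $r_e=(1-x_e)s/(s-p)$, and every hidden cell satisfies
$$x_e(s)\le p/s+\delta_e(s).\tag{16}$$

Let $M,M'$ be independent uniformly random solutions, and put $\chi=(1-s)/(s(1-p)^2)$. Computing cell by cell,
$$EL_s^2=E\prod_e\big(1+\chi(\mathbf 1_{e\in M}-p)(\mathbf 1_{e\in M'}-p)\big).$$
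Each shared cell contributes $1/s$. For the other cells we use $1+y\le e^y$. This gives
$$EL_s^2\le e^{-np\chi}\,E\big(e^{2p\chi}/s\big)^{|M\cap M'|}=e^{-np\chi}\sum_{j=0}^n\binom nj(n)_j^{1-d}\big(e^{2p\chi}/s-1\big)^j.$$
By (3), the last sum is at most $\sum_ja_j(v)$, where $v=np(e^{2p\chi}/s-1)$. We have $v\le np\chi+Cn(p/s)^2$ and $v\le2np/s$. By (5), the terms with $j>J$ total at most $C(\theta p/s)^22^{-J}\le(p/s)^2$. Applying (5) to the remaining terms, we obtain
$$H(s)\le\ln EL_s^2\le Cdn(p/s)^2.$$

Now use (16), Cauchy–Schwarz and (8). The expected number of hidden cells at level $u$ is $nu/p$, so
$$\int_s^{\min(2s,1)}\tilde E\sum_ex_e\delta_e\,du\le\sqrt{2npsH(s)}+4sH(s)\le Cnp\sqrt{dp/s}.$$
The sum of these bounds over $s=b,2b,4b,\dots$ is at most $Cnp\,\theta^{-1/2}$.

*Step 4: conclusion.* Steps 2 and 3, together with (7), give
$$\frac n\ell\,E(z-t_{8d})_+\le Cd^{3/2}\theta^{-1/4}\sigma^2.$$
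By (13) and (14),
$$\frac n\ell\int_{t_A}^{t_{8d}}P(z>t)\,dt\le C(1+\sigma)^2e^{-A/2}+Cd(1+\sigma)\min(1,\varepsilon).$$
Finally, $(1+\sigma)\min(1,\varepsilon)\le\varepsilon+\sigma\sqrt\varepsilon\le Cd\theta^{-1/2}\sigma^2$. Adding the two bounds proves (11). □

The next three propositions concern sequences of pairs $(n,d)$ with $n\ge3$ and $d\to\infty$. They correspond to the three possible limiting behaviors of $\sigma$.

**Proposition 2.8** *If $\sigma\to0$, then $\xi\to\ln W$ in distribution. The upper bound in (2) holds for uniform costs, and the lower bound holds for exponential costs.*

**Proof:** We first show that $\sum_{j=2}^{n-2}T_j=o(\sigma^2)$ at $t=\ell$. For $2\le j\le n/2$, (4) gives
$$T_j\le\sigma^2w_j^{\,j-1},\qquad w_j=e\sigma^2\theta^{j/(n-1)}/j.$$
The function $w_j$ is convex in $j$, and $w_{n/2}\le2e\theta^{-1/3}$. Also $w_2\le e^3\sigma^2$ if $n\ge d$, while $w_2\le ed\theta^{-1/3}$ if $4\le n<d$. So $\max_jw_j=o(1)$. By the second bound in (4), the terms with $n/2<j\le n-2$ total $O(\theta^{-3/2})=o(\sigma^2)$.

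*Upper bound.* As $t$ varies, $T_j$ is proportional to $t^{-j}$. Writing $\mu=\mu_t$, Janson's inequality therefore gives, for $t\le1$,
$$P(z>t)\le\exp\Big(-\mu+\tfrac12\sigma^2\mu^{2-1/n}+o(\sigma^2)(\mu+\mu^2)\Big).\tag{17}$$
Let $m=\sigma^{-1/2}$ and $t^*=\ell m^{1/n}$, so that $t^*\le\ell\theta\le1$. For $t\le t^*$, the terms after $-\mu$ in (17) are uniformly $o(1)$. Since $dt=(\ell/n)\mu^{1/n-1}d\mu$,
$$\int_0^{t^*}P(z>t)\,dt\le\frac\ell n\Big(\Gamma(1/n)+\frac{\sigma^2}2+o(\sigma^2)\Big).$$

It remains to show that $E(z-t^*)_+=o(\ell\sigma^2/n)$. By (17), $P(z>t^*)\le2e^{-m}$. If $n<\theta^{3/4}$, then $m\ge\theta^{1/16}$ and $n^d\le e^{d^2}$, so the bound $z\le n$ suffices. Otherwise take $A=\min(m,8d)$. By (11),
$$E(z-t^*)_+\le2e^{-m}(t_A-\ell)+E(z-t_A)_+=o(\ell\sigma^2/n).$$

*Lower bound.* Fix $\mu>0$ and let $t=\ell\mu^{1/n}$. Both $t$ and $np$ are $o(1/\theta)$, and hence $o(\sigma^2)$. For a cell $e$ with $e_1=1$, let $z_e$ be the least cost of $n-1$ cells that complete $e$ to a solution. Put $S=\sum_{e_1=1}(t-z_e)_+$. Integrating out the cells with $e_1=1$ gives
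$$P(z>t)=E\prod_{e_1=1}\big(1-(t-z_e)_+\big)\ge Ee^{-S/(1-t)}.$$

Let $Q$ be the law under which all the other costs have density $h=(1-\mu pf_n)/(1-\mu p)$ instead. Since $h=1+O(1/\theta)$, its relative entropy with respect to $P$ is
$$H_Q=\frac{n-1}p\int h\ln h\le\frac{n-1}{2n}\mu^2\sigma_t^2+o(\sigma^2).$$
By Jensen's inequality,
$$\ln P(z>t)\ge-E_QS/(1-t)-H_Q.\tag{18}$$

Let $\nu(y)$ be the $Q$-expected number of completions of $e$ with cost at most $y$. As $n/\theta\to0$, uniformly for $y\le t$,
$$\nu(y)=(1+o(1))\,\mu\frac{np}t\Big(\frac yt\Big)^{n-1}=o(1).$$
There are $((n-1)!)^{d-1}\to\infty$ completions, all with the same cost distribution. Harris's inequality therefore gives $Q(z_e\le y)\le\nu(y)-(\frac12-o(1))\nu(y)^2$. By (9),
$$\frac1p\int_0^t\nu=E_QX_t\le\mu\Big(\int hf_n\Big)^{n-1}=\mu-\frac{n-1}n\mu^2\sigma_t^2+o(\sigma^2).$$
Also $p^{-1}\int_0^t\nu^2=(1+o(1))\mu^2\sigma_t^2/n$. Since $E_QS=p^{-1}\int_0^tQ(z_e\le y)\,dy$, (18) becomes
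$$\ln P(z>t)\ge-\mu+\Big(\frac{n-1}n+\frac1{2n}-\frac{n-1}{2n}\Big)\mu^2\sigma_t^2-o(\sigma^2)=-\mu+\tfrac12\sigma^2\mu^{2-1/n}-o(\sigma^2).$$
Together with (17), this proves the limit law.

For exponential costs,
$$Ez_x-\Gamma(1+1/n)\ell=\frac{\ell\sigma^2}n\int_0^\infty\frac{P(z_x>\ell\mu^{1/n})-e^{-\mu}}{\sigma^2}\,\mu^{1/n-1}\,d\mu.$$
By Proposition 2.1 the integrand is nonnegative. Since $z_x\ge z_u$, its lower limit is at least $\mu e^{-\mu}/2$. Fatou's lemma completes the proof. □

In the other two cases $n\ge\theta^{3/4}$ eventually, and we use the following device. Mark each cell independently with probability $q$. Multiply the marked costs by $q$, and replace the others by independent uniform variables on $(q,1]$. The result is again a uniform instance. Hence, for $t\le1$,
$$P(z\le qt)=P(\text{some solution of cost at most }t\text{ is entirely marked}).\tag{19}$$
We also write $\zeta=n(z/\ell-1)$, and note that $\zeta\ge\xi$. Recall that $n(\Gamma(1+1/n)-1)\to-\gamma$, where $\gamma$ is Euler's constant.

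**Proposition 2.9** *If $\sigma\to\sigma_0\in(0,\infty)$, then $\xi\to\ln W+\sigma_0G+\sigma_0^2/2$ in distribution, and (2) holds for uniform costs.*

**Proof:** Here $\varepsilon\to0$. Fix $x$ and $\mu>\max(1,e^x)$. Let $t=\ell\mu^{1/n}$ and $\Lambda=\prod_e(1-p+pf_n(c_e))$. The expansion used for Proposition 2.6(a) gives $\ln E\Lambda^a\to a(a-1)\sigma_0^2/2$ for $|a|\le2$. So $\ln\Lambda\to-\sigma_0^2/2-\sigma_0G$ in distribution, and $E\Lambda^2\to e^{\sigma_0^2}$. By Jensen's inequality,
$$E[\Lambda X_t]/\mu\ge\exp\Big(n\int f_n\ln(1-p+pf_n)\Big)=e^{\sigma_0^2}+o(1).$$
By (4)–(6), $EX_t^2/\mu^2\le e^{\sigma_0^2}+1/\mu+o(1)$. Therefore
$$E(X_t/\mu-\Lambda)^2\le1/\mu+o(1).\tag{20}$$

Apply (19) with $q^n=e^x/\mu$. The count $X_t$ is bounded in probability. By (6), with probability $1-o(1)$, no two of the counted solutions share more than $J=o(n)$ cells. As $1-q=O(1/n)$, all shared cells are marked with probability $1-o(1)$. Given this, the solutions are entirely marked independently, each with probability $q^{n-o(n)}$. Thus
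$$P(\xi>x)=E(1-e^x/\mu)^{X_t}+o(1).$$
Let $d\to\infty$ and then $\mu\to\infty$. By (20), $P(\xi>x)\to E\exp(-e^{x-\sigma_0^2/2-\sigma_0G})$, which is the stated law.

The variable $\zeta$ has the same limit. Its lower tail is controlled by $P(\zeta\le x)\le e^x$, and its upper tail by (11) with large fixed $A$. Hence $E\zeta\to-\gamma+\sigma_0^2/2$, which is (2). □

**Proposition 2.10** *If $\sigma\to\infty$, then (2) holds for uniform costs. If also $d^2n/\theta^2\to0$, then $(\xi-\sigma^2/2)/\sigma\to G$ in distribution.*

**Proof:** We have $\varepsilon=o(\sigma^2)$. Taking $A=\min(\sqrt\sigma,8d)$ in (11) gives $E\zeta\le(\frac12+o(1))\sigma^2$.

For the lower bound, fix $0<\tau<1/4$. Apply Proposition 2.6(d) with $\ln\mu_t=(\frac12-2\tau)\sigma^2$ and $\omega=\tau\sigma^2$. Markov's inequality for $\Xi^{-\tau}$, with part (a), gives
$$P(z\le t)\le e^{-(\tau^2/2-o(1))\sigma^2}+e^{-(\tau-o(1))\sigma^2}=o(1).$$
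The negative part of $\xi$ has mean at most 1. So $E\zeta\ge E\xi\ge(\frac12-2\tau-o(1))\sigma^2$, and (2) follows.

Now suppose that $d^2n/\theta^2\to0$. Then $\varepsilon\to0$, and $\sigma_t^2=\sigma^2-o(1)$ whenever $0\le\ln\mu_t=O(\sigma^2+d\sigma)$. For such $t$, the moment generating functions in Proposition 2.6(a) and (b) show that, in distribution,
$$\frac{\ln\Xi+\sigma^2/2}\sigma\to G\ \text{ under }P,\qquad\frac{\ln Y+\ln\mu_t-\sigma^2/2}\sigma\to G\ \text{ under }\tilde P.$$
Fix $x$ and put $v=\sigma^2/2+x\sigma$. Proposition 2.6(d), with $\ln\mu_t=v$ and $\omega=\sqrt\sigma$, gives $P(\xi\le v)\le\Phi(x)+o(1)$.

For the reverse bound, apply (19) with $t=t_{8d}$ and $q=e^{-h/n}$, where $h=\ln\mu_t-v$. Here $0<h=O(d\sigma)$. Since $H(0)\to0$, Pinsker's inequality lets us draw the costs from $\tilde P$, with error $o(1)$. Put
$$R=\sum_{M'}\frac{y_{M'}}L\,q^{-n}\,\mathbf 1\{M'\text{ is entirely marked}\}.$$
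Given the costs, the probability that $R>0$ equals
$$\sum_{M'}\frac{y_{M'}}L\,E\big[1/R\mid c,\ M'\text{ is entirely marked}\big].$$
Apply Jensen's inequality to each term and average over the costs. This gives
$$P(\xi\le v)+o(1)\ge\tilde E\Big(\sum_{M'}\frac{y_{M'}}Lq^{-|M\cap M'|}\Big)^{-1}\ge\tilde E\Big(e^{hJ/n}+\frac{e^hYB}L\Big)^{-1}.$$
We have $hJ/n=O(d\sqrt n/\theta)\to0$. Both $B$ and $1/L$ have bounded means, and $(h+\ln Y)/\sigma\to G-x$. So the right side is at least $\Phi(x)-o(1)$. □

**Proof of Theorem 1.3:** Take any sequence with $n\ge3$ and $d\to\infty$. Along a subsequence, $\sigma$ converges in $[0,\infty]$, so one of Propositions 2.8–2.10 applies. In each case $Ez_u=O(\ell)$. Proposition 2.1 then gives
$$0\le Ez_x-Ez_u\le C\ell^2=C\ell\theta\,n^{2-d}=o(n^{2-d}).$$
Hence (2) holds for both distributions, uniformly in $n\ge3$.

For $n=2$ the solutions are disjoint and $N=2/\ell^2$. Laplace's method gives
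$$Ez_x=\int_0^\infty\big((1+t)e^{-t}\big)^Ndt=\Gamma(3/2)\ell+\ell^2/3+O(\ell^3).$$
Since $\ell^2=2^{2-d}$, this completes (b).

Integrating $P(z_x>t)\ge e^{-\mu_t}$ gives $\kappa_{n,d}\ge0$. The upper bound in (a) follows from (b) for large $d$, and from Theorem 1.2 for the finitely many remaining $d$. For all but finitely many pairs $(n,d)$, Proposition 2.1 gives $Ez_x-Ez_u\le C\ell^2\le Cn^{2-d}$. This yields the bound for uniform costs. □

**Proof of Theorem 1.4:** Since $n/(n!)^{1/n}\to e$, the hypothesis implies $d^2n/\theta^2\to0$. For uniform costs and $n\ge3$, apply Propositions 2.8–2.10 along subsequences. The limit laws are continuous, so the distribution functions converge uniformly. For $n=2$, independence gives $P(\xi>x)\to\exp(-e^x)$.

For exponential costs, Proposition 2.1 gives $0\le n\ln(z_x/z_u)\le nz_x$. The mean of $nz_x$ is $O(n\ell)$, which tends to zero because $\ell\le n^{-(d-2)/2}$. □

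## 3 Optimal Costs of Random MAPs with Normal Coefficients

In this section the costs are standard normal, and $\beta=\sqrt{2\ln N/n}$. The overlap bound (3) again shows that solutions behave almost independently. However, we must first discard solutions whose cost is spread unevenly over their cells.

We use the Chen–Stein bound of [18] in the following form. Suppose that each event $D_M$ depends only on the costs in $M$, and that $X$ counts the events that occur. Then
$$|P(X=0)-e^{-EX}|\le\sum_{M\cap M'\ne\emptyset}P(D_M)P(D_{M'})+\sum_{M\cap M'\ne\emptyset,\ M\ne M'}P(D_M\cap D_{M'}).\tag{21}$$

**Theorem 3.1** *Suppose that $d/\ln^2n\to\infty$, as holds when $n$ is fixed and $d\to\infty$. Then*
$$\bar z^*=-n\beta+\frac{\ln(4\pi\ln N)}{2\beta}-\frac{\gamma+o(1)}\beta,$$
*and $\beta(z-\bar z^*)\to\ln W+\gamma$ in distribution.*

**Proof:** Let $t(\mu)=\sqrt n\,\Phi^{-1}(\mu/N)$. The usual expansion of the normal quantile gives, uniformly for $d^{-2}\le\mu\le d^2$,
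$$t(\mu)=-n\beta+\frac{\ln(4\pi\ln N)+2\ln\mu+o(1)}{2\beta}.\tag{22}$$
For such $\mu$, put $t=t(\mu)$, $\lambda=|t|/n\sim\beta$ and $R=d^{1/4}$. Let $D_M$ be the event that $t-R\le c(M)\le t$ and $|c_e-c(M)/n|\le R$ for all $e\in M$.

The residuals $c_e-c(M)/n$ are independent of $c(M)$, and $ne^{-R^2/2}\to0$. Also, for $y\ge0$,
$$P(c(M)\le t-y)\le e^{-\lambda y}\mu/N.\tag{23}$$
Hence $EX=(1-o(1))\mu$.

Suppose that $M'$ shares $j$ cells with $M$, where $0<j<n$. Put $k=n-j$ and $m=\min(j,k)$. The residuals sum to zero, so on $D_M$ the shared cells cost at least $jt/n-2mR$. For $D_{M'}$ to occur, its other $k$ cells must cost at most $kt/n+2mR$. The Chernoff bound gives
$$P(D_{M'}\mid D_M)\le e^{-k\lambda^2/2+2\lambda mR}\le Cd^2\sqrt{\ln N}\,N^{-k/n}e^{2\lambda mR},$$
where we used $e^{-n\lambda^2/2}\le C\sqrt{\ln N}\,\mu/N$.

There are at most $n^m(k!)^{d-1}$ such $M'$, and (3) gives $(k!)^{d-1}N^{-k/n}\le\theta^{-m/2}$. The second sum in (21) is therefore at most
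$$Cd^4\sqrt{\ln N}\sum_{m\ge1}\big(ne^{2\lambda R}\theta^{-1/2}\big)^m\le\theta^{-1/3},$$
because $\ln n$, $\lambda R$ and $\ln\ln N$ are all $o(d)$. The first sum is at most $\mu^2np\le d^4/\theta$.

We have $0\le P(X=0)-P(z>t)\le\mu-EX$. It follows that $P(z>t(\mu))\to e^{-\mu}$ for fixed $\mu$. By (22), $\beta(z-t(1))\to\ln W$ in distribution.

It remains to show that the means converge. The lower tail is controlled by (23) and a union bound. For $1\le\mu\le d^2$ we have shown that
$$P(z>t(\mu))\le e^{-\mu/2}+2\theta^{-1/3}.$$
This controls the upper tail of $\beta(z-t(1))$ up to $2\ln d+o(1)$. Beyond that point, use $z\le c(M)$ for one fixed $M$. By Cauchy–Schwarz,
$$\beta E(z-t(d^2))_+\le Cn\beta^2\theta^{-1/6}\to0.$$
Hence $\beta(\bar z^*-t(1))\to E\ln W=-\gamma$, and (22) finishes the proof. □

For completeness we add a cruder estimate that holds for all pairs $(n,d)$. It needs only Theorem 1.2 and Proposition 2.1, and it implies the normal case of Theorem 1.1.

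**Proposition 3.2** *For all $n\ge2$ and $d\ge3$,*
$$-n\beta\le\bar z^*\le-n\beta+Cn\ln(2+\beta)/\beta.$$

**Proof:** The lower bound is the standard estimate for the minimum of $N$ centered normal variables of variance $n$. For the upper bound we may assume that $\beta$ is large, since this excludes only finitely many pairs.

Write $c_e=\Phi^{-1}(U_e)$, and take the optimal solution of the uniform instance $U$. Its cost $z_u$ satisfies $(Ez_u^2)^{1/2}\le C\ell\le Cne^{-\beta^2/2}$. The function $\min(\Phi^{-1},0)$ is concave and nondecreasing. So the negative costs in this solution have expected sum at most
$$n\Phi^{-1}(Ce^{-\beta^2/2})\le-n\beta+Cn\ln\beta/\beta.$$
At most $2z_u$ of its cells have positive cost. They contribute at most $2E[z_u\max_e|c_e|]\le Cn\beta e^{-\beta^2/2}$. □

## 4 Conclusion

For exponential and uniform costs, the explicit quantity $\Gamma(1+1/n)(n!)^{-(d-2)/n}$ gives the mean optimal cost of the MAP to within $O(n^{2-d})$, for every $n\ge2$ and $d\ge3$. As $d\to\infty$, the coefficient of the correction is $n/(4n-2)+o(1)$, whatever the growth of $n$ (with $n\ge3$ for uniform costs). The two terms can be accurate even for small instances. For exponential costs with $n=2$ and $d=3$ they give $0.793$, while the exact mean is $103/128\approx0.805$.

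Our results do not give the exact limiting constant for a fixed $d$. The limit law is proved only for $n\le e^{\alpha d}$ with $\alpha<2$, and the expansion for normal costs only for $d/\ln^2n\to\infty$. It would be interesting to remove the last two restrictions. Since Proposition 2.4 uses nothing specific to assignments, it may also apply to other random minimum cost problems.
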